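# On the State Complexity of Categorizer Automata for Discounted-Sum Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A categorizer automaton reads an infinite sequence of integer rewards from $[-\mu,\mu]$ and determines which of $n$ intervals contains its discounted sum. For an integer discount factor $d\ge2$ and rational endpoints with denominators at most $q$, Bertrand, Ghorpade, Rajasekaran, Rubin and Vardi construct one with $O(n\mu q(1+\log_d(\mu q)))$ states. We lower this to $O\big(n+\frac{n\mu}{d}(q+\log_d(1+\mu/n))\big)$. When $d\le2\mu+1$, our automaton has the fewest possible states on every instance, and we determine this number up to an absolute constant factor. For fixed $d$, the new bound is tight whenever $d\le 2\mu+1$ and $3\le n\le\mu q$. The construction extends to every Pisot discount factor, with a larger polynomial dependence on $\mu$ and $q$. For every other real $d$ with $1<d<\mu+1$, no categorizer automaton exists once an endpoint lies strictly between the least and greatest payoffs. Finally, for Markov decision processes with an integer discount factor and a piecewise-Lipschitz utility, the size bound for the automaton used in $\varepsilon$-optimal synthesis drops from quadratic (times a logarithm) to linear in $1/\varepsilon$.

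## 1 Introduction

Discounting is a standard way to give a value to an infinite execution in verification and planning. With discount factor $d>1$, a reward sequence $r_0r_1\cdots$ receives the payoff $\sum_{i\ge0}d^{-i}r_i$. When a finite automaton recognizes a property of this payoff, synthesis for that property reduces to a problem on a finite product. The size of the automaton then governs both the cost of synthesis and the memory of the resulting policy.

*Comparator automata* (Bansal, Chaudhuri, and Vardi 2022) compare the payoff with one threshold. Bertrand et al. (2026a) generalize them to *categorizer automata*, which locate the payoff among $n$ intervals, called bins. Their main theorem gives an automaton with
$$O\big(n\mu q\,(1+\log_d(\mu q))\big)\tag{1}$$
states. Here $d$ is an integer, rewards are integers in $[-\mu,\mu]$, and the endpoints of the bins have denominators at most $q$. They give no matching lower bound.

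In this paper we ask how many states are needed. Under the same assumptions, our main result (Theorem 1) replaces (1) by
$$O\Big(n+\frac{n\mu}{d}\Big(q+\log_d\Big(1+\frac{\mu}{n}\Big)\Big)\Big).\tag{2}$$
The logarithm is now added to $q$ instead of multiplying it, and it can be dropped once $n\ge\mu$. For $n\ge\mu\ge d$, the saving is a factor of order $d\,(1+\log_d(\mu q))$.

Suppose that $d\le2\mu+1$, which always holds for $d=2$ and $d=3$. Then our automaton is minimal on every instance. Theorem 2 gives its size up to an absolute constant factor, in terms of the base-$d$ expansions of the endpoints and the way the endpoints cluster. Theorem 3 deduces that, for fixed $d$ and $3\le n\le\mu q$, the bound (2) is tight, including its logarithmic term.

We also weaken the integrality assumption (Theorem 4). The same construction is finite, and still linear in $n$, when $d$ is a Pisot number, such as the golden ratio. Among real $d<\mu+1$ it cannot be extended further: for non-Pisot $d$, *no* threshold strictly between the least and greatest payoffs admits an automaton. For $d<\mu+1$, this answers the question of Bertrand et al. (2026a) about which individual thresholds admit comparator automata.

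**Applications.** Bertrand et al. (2026a) use categorizer automata to maximize expected utility in Markov decision processes (MDPs) with integer discount factors. For piecewise-Lipschitz utilities, their bound on the automaton grows as $\varepsilon^{-2}\log(1/\varepsilon)$ in the precision $\varepsilon$. Ours grows as $\varepsilon^{-1}$ (Theorem 5). For piecewise-constant utilities whose endpoints have finite base-$d$ expansions, our bound is linear in the number of fractional digits, whereas (1) is exponential in it.

**Related Work.** We use the gap values of Boker and Henzinger (2014). The observation that one gap value and the length of the input determine all the others is due to Bertrand et al. (2026a). For a single threshold, Bansal, Chatterjee, and Vardi (2021) already bound the comparator using a periodic expansion of the threshold. Taking residuals as states is the Myhill–Nerode principle; see Maler and Staiger (1997) for infinite words, and Klaedtke (2008) for minimal automata for linear constraints over the integers. Our contribution for integer $d$ is to count these residuals for many thresholds at once, from above and from below.

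For non-integer bases, regularity is known to be governed by the finiteness of a set of suffix sums. Šíma and Savický (2018) prove this for threshold languages of finite words, and Bertrand et al. (2026b) prove it for equality with a rational target under a rational discount factor. The finiteness argument for Pisot numbers goes back to Garsia (1962) and Frougny (1992). The threshold $0$ is treated by Bouyer, Randour, and Vandenhove (2023) for rational $d$. Frougny and Pelantová (2018) treat equality with $0$ for real $d$, using results of Akiyama and Komornik (2013) and Feng (2016). Our non-existence proof reduces an arbitrary threshold to the situation at $0$.

## 2 Categorizer Automata

After fixing notation, we give the construction and its size bound (Theorem 1), prove the lower bounds (Theorems 2 and 3), and turn to non-integer discount factors (Theorem 4).

### 2.1 Preliminaries

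**Discounted Sums.** Fix an integer $\mu\ge1$ and a real $d>1$, and let $\Sigma_\mu=\{-\mu,\dots,\mu\}$. For a finite or infinite word $w$ over $\Sigma_\mu$, put $\mathsf{DS}(w)=\sum_{i\ge1}w[i]/d^{i-1}$. Let
$$c=\frac{\mu}{d-1},\qquad D=cd=\mu+c .$$
All discounted sums lie in $[-D,D]$. The condition $d\le2\mu+1$ is equivalent to $2c\ge1$. If $d\ge2$, then $\mu/d\le c\le2\mu/d$ and $D\le2\mu$.

**Binnings.** A *binning* $B=\{I_1,\dots,I_n\}$ partitions $\mathbb R$ into $n\ge2$ nonempty intervals, listed from left to right. Singletons are allowed. We write $\beta(x)$ for the index of the bin containing $x$. The *endpoints* of $B$ are the numbers $b_i=\sup I_i$ with $i<n$; they are exactly the discontinuities of $\beta$. If they are all rational, then $B$ is *rational*, and $q_B$ is their largest denominator in lowest terms.

**Definition 1** (Bertrand et al. 2026a, here with real $d$). A *categorizer automaton* for $(\mu,d,B)$ consists of a finite deterministic transition system over $\Sigma_\mu$, with an initial state, and sets of states $F_1,\dots,F_n$. For all $w\in\Sigma_\mu^\omega$ and all $i$, the run on $w$ must visit $F_i$ infinitely often exactly when $\mathsf{DS}(w)\in I_i$.

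**Windows and Gap Values.** The *window* of a finite word $u$ of length $k$ is
$$W(u)=\big[\mathsf{DS}(u)-Dd^{-k},\ \mathsf{DS}(u)+Dd^{-k}\big].$$
We call $k$ its *level*. Its length is $s_k=2Dd^{-k}=2c\sigma_k$, where $\sigma_k=d^{1-k}$. The *gap value* of a real number $t$ after $u$ is $g_t(u)=d^k(t-\mathsf{DS}(u))$. It satisfies $g_t(ua)=d(g_t(u)-a)$, and it lies in $[-D,D]$ exactly when $t\in W(u)$.

The following elementary facts are proved in the supplementary material.

**Proposition 1.**

- **P1.** $W(ua)\subseteq W(u)\subseteq[-D,D]$ and $\mathsf{DS}(uw)\in W(u)$, for all $u\in\Sigma_\mu^*$, $a\in\Sigma_\mu$ and $w\in\Sigma_\mu^\omega$.
- **P2.** If $d\le2\mu+1$, every $x\in[-D,D]$ is the discounted sum of an infinite word.
- **P3.** If $d$ is an integer, every window of level $k\ge1$ has the form $\sigma_k[z-c,z+c]$ with $z\in\mathbb Z$. If also $d\le2\mu+1$, every interval of this form contained in $[-D,D]$ is a window of level $k$.

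### 2.2 A Construction with Fewer States

**Theorem 1.** *Let $\mu\ge1$ and $d\ge2$ be integers, and let $B$ be a rational binning with $n$ bins. There is a categorizer automaton for $(\mu,d,B)$ with*
$$N=O\Big(n+\frac{n\mu}{d}\Big(q_B+\log_d\Big(1+\frac\mu n\Big)\Big)\Big)$$
*states, where the implied constant is absolute. Its transition table can be generated with $O(\log(nN))$ arithmetic operations per entry. If $d\le2\mu+1$, no categorizer automaton for $(\mu,d,B)$ has fewer states.*

**High-Level Idea.** After reading $u$, the automaton remembers how the bins divide $W(u)$, rescaled to $[-D,D]$. To count these pictures, we group the endpoints at each level into clusters, so that no window meets two clusters. A cluster of several endpoints costs about $2c$ states per level, plus a term proportional to its diameter. The diameter terms form geometric series over the levels. Few clusters exist at early levels, because distinct clusters must then be far apart. Once an endpoint is alone in its cluster, the level can be forgotten.

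**Transition System.** For now, $d>1$ is any real number and $B$ is any binning. The *view* of a finite word $u$ is the step function
$$v_u:[-D,D]\to\{1,\dots,n\},\qquad v_u(x)=\beta\big(\mathsf{DS}(u)+d^{-|u|}x\big).$$
It depends only on $W(u)$. The states are the distinct views, and $N$ denotes their number. The initial state is the view of the empty word. On the letter $a$, the view $v$ moves to $x\mapsto v(a+x/d)$. This is well defined because $|a+x/d|\le\mu+c=D$, and it sends $v_u$ to $v_{ua}$.

**Acceptance Conditions.** A constant view receives its value as its label. A nonconstant view $v$ receives the label $\beta(b_i)$, where $i=v(-D)$. The set $F_j$ consists of the views with label $j$.

**Proposition 2.** *If $N$ is finite, this is a categorizer automaton for $(\mu,d,B)$. If $d\le2\mu+1$, every categorizer automaton for $(\mu,d,B)$ has at least $N$ states.*

*Proof.* Let $x=\mathsf{DS}(w)$. For every sufficiently long prefix $u$ of $w$, the window $W(u)$ contains $x$ and no endpoint different from $x$. If $v_u$ is constant, its value is $\beta(x)$. Otherwise, with $i=v_u(-D)$, the window meets both $I_i$ and a later bin. It therefore contains $b_i$, so $b_i=x$. In both cases the label is $\beta(x)$. Thus the run eventually stays in $F_{\beta(x)}$, which is disjoint from the other acceptance sets.

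Now suppose that $u$ and $u'$ lead to the same state of some categorizer automaton. Then $\mathsf{DS}(uw)$ and $\mathsf{DS}(u'w)$ lie in the same bin for every infinite word $w$. That is, $v_u(\mathsf{DS}(w))=v_{u'}(\mathsf{DS}(w))$. By P2, $v_u=v_{u'}$. ∎

**Clusters.** From here through Section 2.3, $d$ is an integer and $B$ is rational. Let $t_1<\dots<t_m$ be the endpoints in the open interval $(-D,D)$, so $m<n$. Put $t_0=-D$ and $t_{m+1}=D$. We call $t_0,\dots,t_{m+1}$ the *points*, and write $\Delta_j=t_{j+1}-t_j$.

For $k\ge1$, cut the list of points between $t_j$ and $t_{j+1}$ whenever $\Delta_j>s_k$. The pieces are the *clusters* of level $k$. A cluster is *outer* if it contains $t_0$ or $t_{m+1}$, and *inner* otherwise. It is *crowded* if it has at least two points. A point that forms a cluster by itself is *isolated* at that level. Define
$$\begin{aligned}
R&=\sum_{j=1}^m\big|\{\,d^{k-1}t_j\bmod1\ :\ t_j\text{ is isolated at level }k\,\}\big|,\\
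H&=\big|\{(k,C): C\text{ is a crowded inner cluster of level }k\}\big|,\\
E&=\big|\{(k,C): C\text{ is a crowded outer cluster of level }k\}\big|.
\end{aligned}$$
Thus $R$ counts the distinct tails of the base-$d$ expansion of each endpoint, starting from the level at which it becomes isolated. Every point is isolated at all large levels. Hence $R\ge m$, and $H$ and $E$ are finite.

**Lemma 1.**
$$N\le3+(4c+1)(m+1)+(2c+1)H+E+\min\{(2c+1)R,\ (2cq_B+1)m\}.$$

*Proof.* The empty word gives one view. There are at most $m+1$ constant views, because every window meets one of the intervals $(t_j,t_{j+1})$, and $\beta$ is constant on each of them. Every remaining view comes from a window $W(u)$ of level $k\ge1$ that contains a point. All points in this window belong to a single cluster $C$ of level $k$.

(a) *$C=\{t_0\}$ or $C=\{t_{m+1}\}$.* The point is an end of the window, and the window contains no other point. This gives at most two views in total.

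(b) *$C=\{t_j\}$ with $1\le j\le m$.* The view is determined by $j$ and $y=g_{t_j}(u)/d$. By P3, $y=d^{k-1}t_j-z\in[-c,c]$ for an integer $z$. A residue modulo $1$ has at most $2c+1$ representatives in $[-c,c]$, so there are at most $(2c+1)R$ such views. Also, $y$ is a multiple of $1/q_j$, where $q_j\le q_B$ is the denominator of $t_j$. So there are at most $(2cq_B+1)m$ of them.

(c) *$C$ is crowded.* Windows of level $k$ have length $2c\sigma_k$ and centres in $\sigma_k\mathbb Z$. Hence at most $\operatorname{diam}(C)/\sigma_k+2c+1$ of them meet $C$. If $C$ contains $t_0$, the left end of such a window lies in $[\min C,\max C]$, so there are at most $\operatorname{diam}(C)/\sigma_k+1$. The same holds if $C$ contains $t_{m+1}$. Finally,
$$\sum_{(k,C)}\frac{\operatorname{diam}(C)}{\sigma_k}=\sum_{j=0}^m\ \sum_{k\ge1:\ \Delta_j\le s_k}\frac{\Delta_j}{\sigma_k}\le4c(m+1),$$
because each inner sum is geometric, with ratio $d\ge2$ and largest term at most $2c$. This case therefore contributes at most $4c(m+1)+(2c+1)H+E$ views. ∎

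If $m=0$, there are no crowded clusters, and the proof gives $N\le4$.

**Lemma 2.** *If $m\ge1$, then*
$$H\le m\big(1+2\log_dq_B+\log_d(1+4\mu/m)\big)\qquad\text{and}\qquad E\le2\log_d(2\mu d\,q_B).$$

*Proof.* Let $t_j$ be the first point of a crowded inner cluster of level $k$. Then $1\le j<m$ and
$$q_B^{-2}\le\Delta_j\le s_k<\Delta_{j-1}.\tag{3}$$
For a given $j$, at most $1+2\log_dq_B+\log_d(1+\Delta_{j-1})$ levels satisfy (3). We sum this over $1\le j\le m$. Since $\sum_j\Delta_{j-1}\le2D\le4\mu$, concavity of the logarithm gives the bound on $H$.

The cluster of $t_0$ is crowded exactly when $\Delta_0\le s_k$. The number $\Delta_0=t_1+\mu d/(d-1)$ is positive, so it is at least $1/((d-1)q_B)$. Hence $d^k\le2\mu d\,q_B$ at every such level. The same applies to $t_{m+1}$. ∎

**Size.** Assume $m\ge1$, and put $\rho=\mu/d$ and $\Lambda=\log_d(1+\mu/n)$. The function $x\log_d(1+4\mu/x)$ is increasing, and $\log_d(1+4\mu/n)\le4\Lambda$. Also $\log_dx\le1+x/d$ for all $x>0$. Lemma 2 therefore gives
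$$H=O\big(n(1+q_B/d+\Lambda)\big),\qquad E=O(1+\rho q_B).$$
Since $c\le2\rho$, Lemma 1 gives
$$N=O\big(n\rho q_B+(1+\rho)\,n\,(1+q_B/d+\Lambda)\big).$$
If $\rho\ge1$, this is $O(n\rho(q_B+\Lambda))$. If $\rho<1$, then $\Lambda\le1$ and $q_B/d\le\rho q_B$, so it is $O(n+n\rho q_B)$.

**Computing the Automaton.** We encode a view $v=v_u$ by the following data, in the manner of Bertrand et al. (2026a):

- the indices $i=v(-D)$ and $i'=v(D)$;
- if $i<i'$, the gap value $g_{b_i}(u)$;
- if moreover $b_i<b_{i'-1}$, the number $d^{|u|}$.

This code depends only on $v$. Indeed, $g_{b_i}(u)=\sup v^{-1}(i)$ and $g_{b_{i'-1}}(u)=\inf v^{-1}(i')$, and these differ by $d^{|u|}(b_{i'-1}-b_i)$. Conversely, the code determines $v$.

Constant views are absorbing. If $i<i'$ and $b_i=b_{i'-1}$, a transition updates one gap value and compares it with $\pm D$. In the remaining case, the code determines $W(u)$ and hence $W(ua)$, and two binary searches among the bins give the new code. A transition thus takes $O(\log n)$ arithmetic operations. A graph search that keeps the codes in a balanced search tree generates the table within the stated cost. Together with Proposition 2, this proves Theorem 1. ∎

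### 2.3 Lower Bounds

When $d\le 2\mu+1$, the count in Lemma 1 is sharp up to a constant factor on every instance with $m\ge1$.

**Theorem 2.** *Let $\mu$ and $d$ be integers with $2\le d\le2\mu+1$, and let $B$ be a rational binning with at least one endpoint in $(-D,D)$. The least number of states of a categorizer automaton for $(\mu,d,B)$ is*
$$\Theta\Big(\frac{\mu}{d}\,(R+H)+E\Big),$$
*where the implied constants are absolute.*

*Proof.* By Proposition 2, this number is $N$. The upper bound follows from Lemma 1, since $R\ge m\ge1$ and $1/2\le c\le2\mu/d$. For the lower bound, note that $\lfloor2c\rfloor\ge c\ge\mu/d$. It suffices to prove
$$N\ge\lfloor2c\rfloor R,\qquad N\ge\lfloor2c\rfloor H/4,\qquad N\ge E/2 .$$

*Isolated endpoints.* Fix $j\in\{1,\dots,m\}$. The value $\beta(t_j)$ differs from the value of $\beta$ just to the left of $t_j$ or from the value just to the right. Let $Y_j=(-c,c]$ if the former holds, and $Y_j=[-c,c)$ otherwise.

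Suppose $t_j$ is isolated at level $k$. At least $\lfloor2c\rfloor$ integers $z$ satisfy $y=d^{k-1}t_j-z\in Y_j$. For each of them, the interval $\sigma_k[z-c,z+c]$ contains $t_j$ and so lies in $(t_{j-1},t_{j+1})$. By P3 it is a window. By the choice of $Y_j$, its view $v$ is nonconstant. The only discontinuity of $v$ is at $dy$, and $b_{v(-D)}=t_j$. Thus $v$ determines $(j,y)$, which proves the first inequality.

*Crowded inner clusters.* Let $C$ be such a cluster of level $k$, with first point $t_j$. Let $I_i$ be the bin containing $(t_j,t_{j+1})$; its closure is $[t_j,t_{j+1}]$. At least $\lfloor2c\rfloor$ intervals $\sigma_k[z-c,z+c]$ contain the midpoint of $I_i$. They lie strictly between the two points neighbouring $C$, so they are windows by P3.

For each of their views $v$, the closure of $v^{-1}(i)$ is $[g,g+d^k\Delta_j]\cap[-D,D]$, where $g$ is the gap value of $t_j$. This set is nonempty and $d^k\Delta_j\le2D$, so the set determines $g$. Hence the views obtained from one pair $(k,C)$ are distinct.

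A given view $v$ is obtained from at most four pairs $(k,C)$. First, the left end of the window lies in $(t_{j-1},t_{j+1})$, so the bin with index $v(-D)$ meets this interval. The part of any bin inside $[-D,D]$ lies in some $[t_h,t_{h+1}]$, which leaves at most two choices of $j$. Second, the window has length at least $\Delta_j$ and contains the midpoint of $I_i$. The length of $v^{-1}(i)$ therefore lies in $[d^k\Delta_j/2,\ d^k\Delta_j]$. Given $j$, this leaves at most two choices of $k$. The second inequality follows.

*Crowded outer clusters.* By symmetry, assume that $\Delta_0\le s_k$ for at least $E/2$ levels $k$. Let $I_i$ be the bin containing $(t_0,t_1)$. The word $(-\mu)^k$ has window $[-D,-D+s_k]$. At each of these levels its view takes the value $i$ on an interval of length exactly $d^k\Delta_0$. These views are distinct. ∎

**Theorem 3.** *For every integer $d\ge2$ there is $\gamma_d>0$ with the following property. For all integers $\mu\ge(d-1)/2$, $q\ge1$ and $3\le n\le\mu q$, there is a rational binning $B$ with $n$ bins and $q_B\le q$ such that every categorizer automaton for $(\mu,d,B)$ has at least*
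$$\gamma_d\,n\mu\big(q+\log_d(1+\mu/n)\big)$$
*states.*

The proof, given in the supplementary material, applies Theorem 2 to two binnings. In the first, the denominators are powers of $d^2-1$, which forces long periods and makes $R$ large. In the second, the endpoints are evenly spread pairs of consecutive integers, which makes $H$ large.

### 2.4 Non-Integer Discount Factors

A *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates all have modulus less than $1$. The rational Pisot numbers are the integers $d\ge2$.

**Theorem 4.** *Let $\mu\ge1$ be an integer and let $d>1$ be real.*

1. *If $d$ is a Pisot number of degree $r$, every rational binning $B$ with $n$ bins has a categorizer automaton with $O\big(n\mu^r(q_B^{\,r}+\log(1+\mu/n))\big)$ states. The implied constant depends only on $d$.*
2. *If $d<\mu+1$ and $d$ is not a Pisot number, no binning with an endpoint in $(-D,D)$ has a categorizer automaton.*

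Part 1 counts views as lattice points. For part 2, we show that every gap value of $0$ in $[-D,D]$ is the difference of two gap values of the given endpoint, both in $[-D,D]$. A theorem of Feng then shows that there are infinitely many. The full proofs are in the supplementary material. The proof of part 2 also shows that, for these $d$, a threshold $t$ admits a comparator automaton exactly when $|t|\ge D$.

## 3 Application: Smaller Products for Maximizing Expected Utility in MDPs

### 3.1 Preliminaries

Let $\mathcal M$ be a finite MDP with rational transition probabilities, rewards in $\Sigma_\mu$, and an integer discount factor $d\ge2$. Given a utility $U:\mathbb R\to\mathbb R$, the goal is a policy that maximizes the expectation of $U(\mathsf{DS})$.

We use the following reduction of Bertrand et al. (2026a, proof of Theorem 2), which rests on Courcoubetis and Yannakakis (1998). Suppose that $U$ takes a constant rational value on each bin of $B$, and let $\mathcal A$ be any categorizer automaton for $(\mu,d,B)$. Then the optimal value and an optimal finite-memory policy can be computed from the product $\mathcal M\otimes\mathcal A$. The running time is polynomial in the size of the product and the total bit-length of the utility values.

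### 3.2 Piecewise-Constant Utilities

Theorem 1 applies directly to this product, and Lemmas 1 and 2 can give much more. Suppose every endpoint has a finite base-$d$ expansion with at most $f$ fractional digits. Then $R\le m(f+1)$ and $\log_dq_B\le f$, so
$$N=O\big(n\,(1+\mu/d)\,(1+f+\log_d(1+\mu/n))\big).$$
The bound (1) instead contains the factor $q_B$, which can be as large as $d^f$.

### 3.3 Piecewise-Lipschitz Utilities

Now let $U$ be $L$-Lipschitz, with $L>0$, on each bin of a rational binning $B$ with $n$ bins. We assume an oracle that approximates $U$ at rational arguments to any requested precision. For a precision $\varepsilon>0$, put $K=\lceil L\rceil\lceil1/\varepsilon\rceil$. Bertrand et al. (2026a) refine $B$ and apply (1), which gives the bound
$$O\big((n+\mu K)\,\mu q'\,(1+\log_d(\mu q'))\big),\qquad q'=\max\{q_B,4K\}.$$

**Theorem 5.** *In this setting, an $\varepsilon$-optimal finite-memory policy, and the optimal value up to error $\varepsilon$, can be computed by the reduction of Section 3.1 using a categorizer automaton with*
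$$O\big((1+\mu/d)\,(\mu K+nq_B)\big)$$
*states.*

*Proof.* Let $e$ be the least integer with $d^e\ge4K$, and put $\tau=\lfloor d^e/(4K)\rfloor\,d^{-e}$. Then
$$\frac1{8K}<\tau\le\frac1{4K}<d^{1-e}.$$
Obtain $B'$ from $B$ by splitting bins at every multiple of $\tau$ in $(-D,D)$ that is not already an endpoint.

*Approximation.* For each bin of $B'$ that meets $[-D,D]$, evaluate $U$ to precision $\varepsilon/4$ at a rational point of the intersection. Assign the value $0$ to the other bins. The resulting piecewise-constant utility differs from $U$ on $[-D,D]$ by at most $L\tau+\varepsilon/4\le\varepsilon/2$. Its optimal value is therefore within $\varepsilon/2$ of the optimum for $U$, and its optimal policies are $\varepsilon$-optimal for $U$.

*Size.* We apply Lemma 1 to $B'$. Here $m=O(n+\mu K)$, and every $\Delta_j$ is at most $\tau$.

An endpoint of $B$ contributes at most $q_B$ to $R$. If a multiple $t$ of $\tau$ is isolated at level $k$, then $d^{-k}<s_k<\tau<d^{1-e}$, so $k\ge e$. For $k>e$, the number $d^{k-1}t$ is an integer. Hence $t$ contributes at most $2$, and $R=O(\mu K+nq_B)$.

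If $t_j$ is the first point of a crowded inner cluster of level $k$, then $\Delta_j\le s_k<\Delta_{j-1}\le\tau$. So $t_j$ or $t_{j+1}$ is an endpoint of $B$, which leaves at most $2n$ indices $j$. For these, $\Delta_j\ge d^{-e}q_B^{-2}$, and thus $\tau/\Delta_j\le dq_B^2$. It follows that $H\le2n(2+2\log_dq_B)=O(nq_B)$.

Finally, $q_{B'}\le4Kd\,q_B$, so Lemma 2 gives $E=O(\mu K+q_B)$. Substituting into Lemma 1 proves the bound. ∎

## 4 Conclusion

We improved the size bound for categorizer automata for every integer discount factor. For $d\le2\mu+1$, we identified the minimal automaton and determined its size up to a constant factor on every instance.

Several cases are not settled here. We make no claim of optimality for integers $d>2\mu+1$, where the payoffs form a Cantor set, or for irrational Pisot numbers. For $n>\mu q$, Theorem 2 still applies to each instance with $d\le 2\mu+1$, but the worst case depends on the multiplicative orders of $d$ modulo many denominators, and we do not evaluate it. Theorem 4 does not cover non-Pisot $d>\mu+1$.

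## A Supplementary Material

### A.1 Windows

*Proof of Proposition 1.* P1 follows from $\mu+D/d=D$ and $\mathsf{DS}(uw)=\mathsf{DS}(u)+d^{-|u|}\mathsf{DS}(w)$.

P2. Since $2c\ge1$, the intervals $[a-c,a+c]$ with $a\in\Sigma_\mu$ cover $[-D,D]$. So whenever $|g_x(u)|\le D$, some letter $a$ gives $|g_x(ua)|\le D$. Starting from the empty word, we obtain an infinite word $w$ such that the windows of all its prefixes contain $x$. They also contain $\mathsf{DS}(w)$, and their lengths tend to $0$.

P3. For $|u|=k\ge1$, the window is $\sigma_k[z-c,z+c]$ with $z=\sum_iu[i]d^{k-i}\in\mathbb Z$. An interval of this form lies in $[-D,D]$ exactly when $|z|\le Z_k$, where $Z_k=c(d^k-1)$. We have $Z_1=\mu$ and $Z_{k+1}=dZ_k+\mu$. Appending $a$ replaces $z$ by $dz+a$. If $d\le2\mu+1$, the sets $dz+\Sigma_\mu$ with $|z|\le Z_k$ cover all integers of absolute value at most $Z_{k+1}$. The claim follows by induction on $k$. ∎

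### A.2 Worst-Case Lower Bound

*Proof of Theorem 3.* It suffices to specify at most $n-1$ endpoints in $(-D,D)$. We use half-open bins, and add integer endpoints greater than $D$ until there are $n$ bins. By Theorem 2, it is enough to give one binning with $R=\Omega_d(nq)$ and one with $R+H=\Omega_d(n\log_d(1+\mu/n))$. Whichever of the two needs more states proves the theorem.

*Long periods.* Put $\ell=d^2-1\ge3$. If $q<\ell$, take the endpoints $1,\dots,m$ with $m=\min\{n-1,\mu\}$. Since $n\le\mu q$, we get $R\ge m\ge n/\ell\ge nq/\ell^2$.

Otherwise, let $Q=\ell^e$ be the largest power of $\ell$ not exceeding $q$. Then $e\ge1$ and $Q/\ell>q/\ell^2$. The fractions
$$\frac{1+\ell a}{Q},\qquad a\in\mathbb Z,\quad 0\le a<\mu Q/\ell,$$
are in lowest terms and lie in $(0,\mu)$. Choose $m=\min\{n-1,\mu Q/\ell\}\ge n/\ell^2$ of them. As $d$ is coprime to $Q$, each contributes to $R$ the multiplicative order of $d$ modulo $Q$.

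For every prime $p\mid\ell$ and every $h\ge1$, the lifting-the-exponent lemma gives
$$\nu_p\big((1+\ell)^h-1\big)=\nu_p(\ell)+\nu_p(h),$$
where $\nu_p$ is the $p$-adic valuation. This includes $p=2$, because $4\mid\ell$ whenever $\ell$ is even. Hence $d^2=1+\ell$ has order $\ell^{e-1}$ modulo $Q$. The order of $d$ is thus at least $q/\ell^2$, and $R\ge nq/\ell^4$.

*Separated pairs.* If $n>\mu$, then $\log_d(1+\mu/n)\le1\le q$, and the first binning suffices. So assume $n\le\mu$, and put
$$h=\lfloor(n-1)/2\rfloor,\qquad T=\lfloor2\mu/(h+1)\rfloor .$$
Since $n\ge3$, we have $h\ge n/4$ and $h+1\le2n/3$. Hence $T\ge\lfloor3\mu/n\rfloor\ge3$ and $T-1\ge\mu/n$.

Take the endpoints $-\mu+iT$ and $-\mu+iT+1$ for $1\le i\le h$. Each pair is at distance at least $T-1$ from all other points, including $\pm D$. At every level with $1\le s_k<T-1$, the $h$ pairs are therefore crowded inner clusters. Since $s_0=2D>T$, there are at least $\lfloor\log_d(T-1)\rfloor$ such levels $k\ge1$. Together with $R\ge2h$, this gives
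$$R+H\ge h\big(1+\log_d(\mu/n)\big)\ge\frac n4\log_d(1+\mu/n).\qquad∎$$

### A.3 Non-Integer Discount Factors

*Proof of Theorem 4, part 1.* All implied constants depend only on $d$. By Proposition 2, it suffices to count views.

The Minkowski embedding maps $\mathbb Z[d]$ onto a lattice in $\mathbb R^r$. Covering by unit cubes gives the following bound for $X,Y\ge1$:

(∗) An interval of length $X$ contains $O(XY^{r-1})$ elements of $\mathbb Z[d]$ whose images under the other $r-1$ embeddings of $\mathbb Q(d)$ all have modulus at most $Y$.

For $|u|=k$, put $z(u)=d^k\mathsf{DS}(u)=\sum_iu[i]d^{k-i+1}\in\mathbb Z[d]$. Since $d$ is a Pisot number, its images under the other embeddings are $O(\mu)$. The pair $(k,z(u))$ determines the view.

Windows containing no endpoint give at most $n$ views.

Suppose $W(u)$ contains exactly one endpoint $t$, with denominator $q_t$. The view is determined by $t$ and $g_t(u)=d^kt-z(u)$. We have $q_tg_t(u)\in\mathbb Z[d]$. Since $|t|\le D$ and $|g_t(u)|\le D$, this element is $O(\mu q_B)$ under all $r$ embeddings. By (∗), there are $O(n\mu^rq_B^r)$ such views.

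A window containing two distinct endpoints has level $k\le k_0=\log_d(2Dq_B^2)$. By (∗), level $k$ has $O(\mu^rd^k)$ windows in total, since $|z(u)|\le Dd^k$. Only $O(\mu^r)$ of them contain a given endpoint $t$, since this requires $|z(u)-d^kt|\le D$. The number of remaining views is therefore
$$O\Big(\mu^r\sum_{0\le k\le k_0}\min\{d^k,n\}\Big)=O\big(n\mu^r(1+\log q_B+\log(1+\mu/n))\big).$$
Adding the three counts proves part 1. ∎

For part 2, let
$$\mathcal Y=\Big\{\sum_{i=0}^{k-1}a_id^i\ :\ k\ge0,\ a_i\in\Sigma_\mu\Big\}.$$
We use Feng (2016, Theorem 1.2): *$\mathcal Y$ is dense in $\mathbb R$ if and only if $d<\mu+1$ and $d$ is not a Pisot number.*

*Proof of Theorem 4, part 2.* Here $c>1$. Suppose that a categorizer automaton exists, and let $t\in(-D,D)$ be an endpoint. By Proposition 2, there are finitely many views. Whenever $g_t(u)\in(-D,D)$, it is one of the finitely many discontinuities of $v_u$. Hence
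$$\Gamma=\{g_t(u)/d:u\in\Sigma_\mu^*\}\cap[-c,c]$$
is finite. It contains $t/d\in(-c,c)$. If $y\in\Gamma$, $a\in\Sigma_\mu$ and $|dy-a|\le c$, then $dy-a\in\Gamma$.

*Step 1: some $y_0\in\Gamma$ has $|y_0|\le1/2$.* Take $y\in\Gamma$ of least absolute value, so $|y|<c$. Assume $y\ge0$, the other case being symmetric. If $dy>\mu$, then $0<dy-\mu<y$, because $(d-1)y<\mu$. This contradicts the choice of $y$. So $0\le dy\le\mu$. An integer $a$ nearest to $dy$ lies in $\Sigma_\mu$, and we take $y_0=dy-a$.

*Step 2: every $x\in\mathcal Y\cap[-c,c]$ equals $y-y'$ for some $y,y'\in\Gamma$ with $|y+y'|\le c$.* We use induction on the number $k$ of digits of $x$. If $k=0$, take $y=y'=y_0$.

Otherwise, write $x=dx_1+a$, where $a\in\Sigma_\mu$ and $x_1\in\mathcal Y$ has $k-1$ digits. Then $|x_1|\le(c+\mu)/d=c$. By induction, $x_1=y_1-y_1'$ with $y_1,y_1'\in\Gamma$ and $|y_1+y_1'|\le c$.

As $(b,b')$ ranges over the pairs in $\Sigma_\mu^2$ with $b'-b=a$, the sum $b+b'$ runs from $-(2\mu-|a|)$ to $2\mu-|a|$ in steps of $2$. We have
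$$2\mu-|a|\ge\mu,\qquad |d(y_1+y_1')|\le\mu+c,\qquad c\ge1 .$$
So one of these sums is within distance $c$ of $d(y_1+y_1')$. For that pair, put $y=dy_1-b$ and $y'=dy_1'-b'$. Then $y-y'=x$ and $|y+y'|\le c$. Since also $|x|\le c$, both $|y|$ and $|y'|$ are at most $c$. Hence $y,y'\in\Gamma$, completing the induction.

By Step 2, $\mathcal Y\cap[-c,c]$ is finite. This contradicts Feng's theorem. ∎

**Comparator Automata.** Let $d$ be as in part 2, and consider a deterministic Büchi automaton for $\{w:\mathsf{DS}(w)\bowtie t\}$, where ${\bowtie}\in\{<,\le,=,\ne,\ge,>\}$. By P2, its state after $u$ determines the set $\{x\in[-D,D]:x\bowtie g_t(u)\}$. Distinct gap values in $(-D,D)$ give distinct sets, so $\Gamma$ is finite. If $|t|<D$, Steps 1 and 2 give the same contradiction.

If $|t|\ge D$, the binning $\{(-\infty,t),\{t\},(t,\infty)\}$ has at most two views. A union of its acceptance sets then gives the comparator automaton.
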